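\documentclass[12pt,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\tc}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bomega}{\bm{\omega}}
\DeclareMathOperator{\real}{Re}

\title{A Short Convergence Proof for Gaussian SPAWN using Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gaussian Sum-Product Algorithm over a Wireless Network (gSPAWN), with which sensors estimate local parameters by broadcasting Gaussian beliefs. Leng, Tay, Quek, and Shin proved that its covariances converge, and that its estimates converge in mean under a spectral radius condition. Their proof uses an initialization tuned to the node degrees, and checks case by case that the first update decreases every covariance. We give a short proof that needs neither the tuning nor the cases. The variance after any number of iterations is a convex function of the initial information matrices, and this turns a crude upper bound on the covariances into convergence. The only matrix identity used is completion of the square. The same argument covers every positive definite initialization, singular noise covariances, and one-way links.
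\end{abstract}

\section{Introduction}

In many wireless sensor networks, each sensor has to estimate a parameter of its own, such as a position or a clock offset, from measurements taken relative to its neighbors. The Sum-Product Algorithm over a Wireless Network (SPAWN) \cite{Wymeersch2009} is a form of belief propagation suited to this task, because a sensor sends a single broadcast in each iteration.

Leng, Tay, Quek, and Shin \cite{Leng2015} analyzed its Gaussian version, gSPAWN, for linear measurements. Their two theorems state that the belief covariances converge, and that the belief means are asymptotically unbiased when a limiting gain matrix is stable. The difficulty lies in the first theorem. Its proof starts each node from one of three covariances, according to its degree. It then uses eigenvalue and singular value decompositions to verify, in four cases, that no covariance increases in the first iteration. Monotone convergence of matrices completes the argument.

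Related recursions have been studied since. Du et al.\ \cite{Du2017,Du2018} treat ordinary Gaussian belief propagation with positive definite priors and noise covariances. They establish a unique positive definite fixed point, trap every orbit between two monotone orbits, and derive a rate from the part metric. Broadcast message passing is analyzed for frequency offset estimation in \cite{DuMa2018}, and for high-order models in \cite{Li2020}.\footnote{We were unable to consult the text of \cite{Li2020}. Theorem and assumption numbers in \cite{Leng2015} refer to its arXiv version.} General results on order-preserving maps \cite{Piotrowski2021,Lins2023} give convergence to a fixed point in the interior of a cone. Under the assumptions of \cite{Leng2015}, however, such a fixed point need not exist (see Example \ref{ex:singular}).

In this paper, we prove both theorems of \cite{Leng2015} without constructing a monotone orbit, a fixed point, or a contraction. We regard the variance at iteration $l$ as a function $\phi_l$ of the initial information matrices, and observe that $\phi_l$ is convex and non-increasing. A crude norm estimate shows that all orbits eventually dominate one tuple $J$ of information matrices, so that $\limsup_l\phi_l\leq\inf_l\phi_l(J)$ everywhere. Since $J$ is an interior point, convexity supplies the matching lower bound.

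The ingredients are classical. The convexity of $y^*M^{-1}y$ is a textbook fact \cite{Boyd2004}, and the concavity we derive from it is a version of that of the parallel sum \cite{Anderson1969}. Concavity of Riccati maps is a familiar tool in filtering \cite{Sinopoli2004}. Our last step is a sequential form of the maximum principle for convex functions \cite{Rockafellar1970}. We have not seen these facts combined in this way for message passing. All of them are proved below in the form needed.

Sections \ref{sec:model} and \ref{sec:algo} set out the model and the algorithm. Section \ref{sec:conv} contains the proofs and a comparison with the earlier arguments, and Section \ref{sec:conclude} concludes.

\emph{Notations:} Vectors and matrices may be real or complex, and $A^*$ is the conjugate transpose of $A$. The spectral norm and spectral radius are $\norm{A}$ and $r(A)$. For Hermitian matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semi-definite and positive definite, respectively. Tuples of matrices are compared componentwise. Random quantities are set in bold.

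\section{System Model}\label{sec:model}

The network has nodes $0,\ldots,n$, and node $i$ has a $d\times1$ parameter $s_i$. Node $0$ is the reference. Each node $i\geq1$ listens to a set $\cB_i$ of neighbors, which may contain $i$. At time $l\geq1$, it observes for each $j\in\cB_i$ a regression matrix $\bH_{ij}\tc{l}$ and the vector
\begin{align}\label{model}
\bd_{ij}\tc{l}=G_{ij}s_i-\bH_{ij}\tc{l}s_j+\bomega_{ij}\tc{l},
\end{align}
where $G_{ij}$ is known. The reference node holds an estimate $\hat{\mathbf{s}}_0=s_0+\mathbf{w}_0$.

\begin{assumption}\label{as:1}\
\begin{enumerate}[(i)]
\item The matrices $\bH_{ij}\tc{l}$ are independent of one another, of the noises, and of $\mathbf{w}_0$. Their means $H_{ij}$ do not depend on $l$.
\item The noise $\bomega_{ij}\tc{l}$ has mean zero and covariance $C_{ij}\succeq0$.
\item For each $i\geq1$, the least eigenvalue $\eta_i^2$ of $\sum_{j\in\cB_i}G_{ij}^*G_{ij}$ is positive.
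\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:2}\
\begin{enumerate}[(i)]
\item From every node $i\geq1$, node $0$ can be reached by a path whose steps each go from a node to one of its neighbors.
\item The error $\mathbf{w}_0$ has mean zero and covariance $\alpha_0I$, with $\alpha_0\geq0$.
\item Let $\gamma_i=\max_{j\in\cB_i}\norm{H_{ij}}^2/\eta_i^2$. For each $i\geq1$, we have $\gamma_i\leq1/\min\{|\cB_i|,2\}$.
\end{enumerate}
\end{assumption}

These are the first two assumptions of \cite{Leng2015}, slightly weakened. That paper requires $\gamma_i\leq1/\min\{|\cB_i|,3\}$, a Gaussian $\mathbf{w}_0$, and strongly connected components once node $0$ is deleted. It leaves the independence from $\mathbf{w}_0$ implicit. Assumption \ref{as:2}(i) is its requirement that the network be connected, written so as to allow one-way links.

\section{The Gaussian SPAWN Algorithm}\label{sec:algo}

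Node $i$ keeps a belief mean $\bmu_i\tc{l}$ and a belief covariance $P_i\tc{l}$. The reference node uses $\bmu_0\tc{l}=\hat{\mathbf{s}}_0$ and $P_0\tc{l}=\alpha_0I$ throughout. For $i\geq1$ and $l\geq1$, the gSPAWN updates \cite{Leng2015} are
\begin{align}
\Pi_{ij}\tc{l-1}&=C_{ij}+H_{ij}P_j\tc{l-1}H_{ij}^*,\label{Pi}\\
P_i\tc{l}&=\Big(\sum_{j\in\cB_i}G_{ij}^*\big(\Pi_{ij}\tc{l-1}\big)^{-1}G_{ij}\Big)^{-1},\label{P}\\
\bmu_i\tc{l}&=P_i\tc{l}\sum_{j\in\cB_i}G_{ij}^*\big(\Pi_{ij}\tc{l-1}\big)^{-1}\big(\bd_{ij}\tc{l}+\bH_{ij}\tc{l}\bmu_j\tc{l-1}\big).\label{mu}
\end{align}
In \cite{Leng2015}, the initial means are zero. The initial covariance is $4\alpha I$, $3\alpha I$, or $\frac53\alpha I$ for a node with one, two, or more neighbors, respectively, and $\alpha$ is sufficiently large. We allow any deterministic initial means and any $P_1\tc{0},\ldots,P_n\tc{0}\succ0$.

The first iteration is defined only if the matrices $\Pi_{ij}\tc{0}$ are invertible, so we take this as given. It is automatic when $C_{ij}\succ0$. The matrix $\Pi_{i0}\tc{l}$ is constant, and for $P\succ0$ the kernel of $C_{ij}+H_{ij}PH_{ij}^*$ is $\ker C_{ij}\cap\ker H_{ij}^*$, whatever $P$ is. Together with Assumption \ref{as:1}(iii), this shows that all iterates exist, with $P_i\tc{l}\succ0$ for $i\geq1$, from every positive definite start.

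\section{Convergence Analysis of \normalfont{gSPAWN}}\label{sec:conv}

We first treat the covariances, which do not depend on the observations, and then deduce the convergence of the means.

\subsection{Convergence of Covariance Matrices}

Let $\cK$ be the open convex set of $n$-tuples $K=(K_1,\ldots,K_n)$ of positive definite $d\times d$ matrices. In terms of the information matrices $K_i=P_i^{-1}$, one iteration of \eqref{Pi}--\eqref{P} is the map $\Psi:\cK\to\cK$ given by
\begin{align*}
\Psi_i(K)=\sum_{j\in\cB_i}G_{ij}^*\big(C_{ij}+H_{ij}K_j^{-1}H_{ij}^*\big)^{-1}G_{ij},
\end{align*}
where $K_0^{-1}$ stands for the constant $\alpha_0I$. Fix a node $q\geq1$ and a vector $v$. Let $\phi_l(K)$ be the value of $v^*P_q\tc{l}v$ when the initial information matrices are $K$. Thus
\begin{align*}
\phi_0(K)=v^*K_q^{-1}v,\qquad \phi_{k+l}=\phi_l\circ\Psi^k.
\end{align*}

\begin{lemma}\label{lem:convex}
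Every $\phi_l$ is convex and non-increasing on $\cK$.
\end{lemma}
\begin{IEEEproof}
For $M\succ0$, completing the square gives
\begin{align}\label{square}
y^*M^{-1}y=\max_x\big\{2\real(x^*y)-x^*Mx\big\}.
\end{align}
The expression in braces is real-linear in $(y,M)$ and non-increasing in $M$. Hence $y^*M^{-1}y$ is jointly convex in $(y,M)$ and non-increasing in $M$. This settles $l=0$.

For $j\geq1$, apply \eqref{square} with $M=C_{ij}+H_{ij}K_j^{-1}H_{ij}^*$. By what was just shown, the expression in braces,
\begin{align*}
2\real(x^*y)-x^*C_{ij}x-(H_{ij}^*x)^*K_j^{-1}(H_{ij}^*x),
\end{align*}
is jointly concave in $(x,K_j)$ and non-decreasing in $K_j$. Its maximum over $x$ is therefore concave and non-decreasing in $K_j$ (for concavity, take a convex combination of two maximizers). Since $y$ is arbitrary, $\Psi$ is concave and non-decreasing in the order $\succeq$. So if $\phi_l$ is convex and non-increasing, the same is true of $\phi_{l+1}=\phi_l\circ\Psi$.
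\end{IEEEproof}

\begin{lemma}\label{lem:bound}
Under Assumptions \ref{as:1} and \ref{as:2}, there is a $J\in\cK$ such that, for each $K\in\cK$, we have $\Psi^k(K)\succeq J$ for all large $k$.
\end{lemma}
\begin{IEEEproof}
Let $b$ be the largest of $\alpha_0$ and the numbers $\norm{C_{ij}}/\eta_i^2$. Since $\Pi^{-1}\succeq I/\norm{\Pi}$ for $\Pi\succ0$, equations \eqref{Pi} and \eqref{P} give
\begin{align}\label{step}
\norm{P_i\tc{l+1}}\leq\frac{1}{\eta_i^2}\max_{j\in\cB_i}\norm{\Pi_{ij}\tc{l}}\leq b+\gamma_i\max_{j\in\cB_i}\norm{P_j\tc{l}}.
\end{align}
The resulting bound also holds for $i=0$ if we put $\cB_0=\{0\}$ and $\gamma_0=0$.

Let $p_l=\max_{0\leq j\leq n}\norm{P_j\tc{l}}$. Apply \eqref{step} $n+1$ times, always passing to a neighbor that attains the maximum. As every $\gamma_j\leq1$, we obtain a walk $i=i_0,\ldots,i_n$ with
\begin{align*}
\norm{P_i\tc{l+n+1}}\leq(n+1)b+\gamma_{i_0}\cdots\gamma_{i_n}\,p_l.
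\end{align*}
The product is at most $1/2$. Indeed, a walk that never meets a node with two or more neighbors has no choice at any step, so it follows a shortest path to node $0$ and arrives within $n$ steps.

Thus $p_{l+n+1}\leq(n+1)b+p_l/2$, and $\limsup_lp_l\leq2(n+1)b$. Take every component of $J$ to be $I/(2(n+1)b+1)$.
\end{IEEEproof}

The next result contains Theorem 1 of \cite{Leng2015}.

\begin{theorem}\label{thm:P}
Under Assumptions \ref{as:1} and \ref{as:2}, there are matrices $P_1\tc{\infty},\ldots,P_n\tc{\infty}\succeq0$ such that, from every positive definite initialization,
\begin{align*}
\lim_{l\to\infty}P_i\tc{l}=P_i\tc{\infty},\qquad i=1,\ldots,n.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $z=\inf_l\phi_l(J)\geq0$, and let $K\in\cK$. By the two lemmas, $\phi_{k+l}(K)=\phi_l(\Psi^k(K))\leq\phi_l(J)$ for all $l$ and all large $k$. Letting $k\to\infty$ and then taking the infimum over $l$, we get
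\begin{align}\label{limsup}
\limsup_{k\to\infty}\phi_k(K)\leq z\qquad\text{for every }K\in\cK.
\end{align}
For small $\lambda\in(0,1)$, the tuple $K'=(J-\lambda K)/(1-\lambda)$ also lies in $\cK$. By convexity,
\begin{align*}
z\leq\phi_l(J)\leq\lambda\phi_l(K)+(1-\lambda)\phi_l(K').
\end{align*}
Applying \eqref{limsup} to $K'$ yields $\liminf_l\phi_l(K)\geq z$. Hence $v^*P_q\tc{l}v\to z$, and $z$ does not depend on the initialization. Since $q$ and $v$ are arbitrary, the matrices converge by polarization.
\end{IEEEproof}

Put $P_0\tc{\infty}=\alpha_0I$ and $\Pi_{ij}\tc{\infty}=C_{ij}+H_{ij}P_j\tc{\infty}H_{ij}^*$. If these matrices $\Pi_{ij}\tc{\infty}$ are invertible, for instance if all $C_{ij}\succ0$, then passing to the limit in \eqref{P} gives
\begin{align*}
\big(P_i\tc{\infty}\big)^{-1}=\sum_{j\in\cB_i}G_{ij}^*\big(C_{ij}+H_{ij}P_j\tc{\infty}H_{ij}^*\big)^{-1}G_{ij},\qquad i\geq1.
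\end{align*}
This system has no other positive definite solution, because any such solution is a constant orbit, to which Theorem \ref{thm:P} applies.

\subsection{Convergence of Belief Means}

For $l\geq1$, let $Q\tc{l}$ be the $n\times n$ block matrix whose $(i,j)$ block, for $1\leq i,j\leq n$, is
\begin{align*}
P_i\tc{l}G_{ij}^*\big(\Pi_{ij}\tc{l-1}\big)^{-1}H_{ij}
\end{align*}
if $j\in\cB_i$, and zero otherwise. Define $Q\tc{\infty}$ by the same formula with $P_i\tc{\infty}$ and $\Pi_{ij}\tc{\infty}$. The remaining hypothesis of \cite{Leng2015}, which presupposes that the inverses in $Q\tc{\infty}$ exist, is the following.

\begin{assumption}\label{as:3}
We have $r(Q\tc{\infty})<1$.
\end{assumption}

The next result contains Theorem 2 of \cite{Leng2015}. We use the error recursion of that paper.

\begin{theorem}\label{thm:mu}
Under Assumptions \ref{as:1}--\ref{as:3}, from any deterministic initial means and positive definite initial covariances,
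\begin{align*}
\lim_{l\to\infty}\E\big[\bmu_i\tc{l}\big]=s_i,\qquad i=0,\ldots,n.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Substituting \eqref{model} into \eqref{mu} and using \eqref{P}, we find for $i\geq1$ that
\begin{align*}
\bmu_i\tc{l}-s_i=P_i\tc{l}\sum_{j\in\cB_i}G_{ij}^*\big(\Pi_{ij}\tc{l-1}\big)^{-1}\Big(\bH_{ij}\tc{l}\big(\bmu_j\tc{l-1}-s_j\big)+\bomega_{ij}\tc{l}\Big).
\end{align*}
Here $\bH_{ij}\tc{l}$ is independent of $\bmu_j\tc{l-1}$, and both the noise and the error $\mathbf{w}_0$ of node $0$ have mean zero. The stacked mean errors $u\tc{l}=(\E[\bmu_i\tc{l}]-s_i)_{i=1}^n$ therefore satisfy $u\tc{l}=Q\tc{l}u\tc{l-1}$.

By Assumption \ref{as:3}, there is a $k$ with $\norm{(Q\tc{\infty})^k}<1/2$. By Theorem \ref{thm:P}, the product $Q\tc{l+k}\cdots Q\tc{l+1}$ tends to $(Q\tc{\infty})^k$ as $l\to\infty$. Hence $\norm{u\tc{l+k}}\leq\norm{u\tc{l}}/2$ for all large $l$, and $u\tc{l}\to0$.
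\end{IEEEproof}

\subsection{Examples and Discussions}

The first inequality in \eqref{step} is a coarse form of the estimates in \cite{Leng2015}, and it could also replace the matrix decompositions used there. That route would still have to verify $P_i\tc{1}\preceq P_i\tc{0}$ degree by degree, which is the purpose of the multipliers $4$, $3$, and $5/3$. Lemma \ref{lem:convex} removes this requirement, so that the value of the constant in Lemma \ref{lem:bound} is irrelevant.

Two examples show that neither a monotone orbit nor a contraction is available in general. Both are scalar, with $G_{ij}=H_{ij}=1$ and $\alpha_0=0$, and both satisfy Assumptions \ref{as:1} and \ref{as:2}.

\begin{example}\label{ex:directed}
Let $\cB_1=\{0,3\}$, $\cB_2=\{1\}$, $\cB_3=\{2\}$, and $C_{ij}=1$. The links are one-way, and deleting node $0$ leaves a strongly connected graph. The initialization of \cite{Leng2015} with $\alpha=1$ is $(3,4,4)$, and the next iterate is $(5/6,4,5)$. Thus even the tuned orbit is not monotone. The proof in \cite{Leng2015} relies on two-way links to exclude this situation.
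\end{example}

\begin{example}\label{ex:singular}
Let $n=1$, $\cB_1=\{0,1\}$, $C_{10}=1$, and $C_{11}=0$. Then $\Psi(K)=K+1$, so $P_1\tc{l}$ tends to zero like $1/l$. There is no positive definite fixed point and no geometric rate, so the arguments of \cite{Du2017,Du2018,Piotrowski2021,Lins2023} do not apply. Singular noise covariances are allowed by the assumptions of \cite{Leng2015}, although its proof takes them to be positive definite.
\end{example}

\section{Conclusions}\label{sec:conclude}

The covariance and mean convergence theorems for gSPAWN follow from one identity and one norm estimate. Completing the square makes each variance convex in the initial information, and the norm estimate gives a bound that all orbits eventually obey. As a consequence, sensors need not adapt their initial covariances to their degrees or to the noise level, and the limit does not depend on this choice. We have not revisited the separate propositions of \cite{Leng2015} that give sufficient conditions for Assumption \ref{as:3} and for mean-square stability. It would be interesting to see whether the convexity argument extends to asynchronous broadcast schedules.

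\end{document}
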